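\documentclass[12pt,oneside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Feedback control with one volume element]{Feedback control with one volume element for stabilizing uniform oscillations of the complex Ginzburg-Landau equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the complex Ginzburg-Landau equation with Neumann or periodic boundary conditions, controlled by a complex multiple of the spatial mean of the solution, without delay. We prove that, for large gains with a suitable phase, almost every solution converges exponentially to a spatially uniform oscillation of the controlled equation. Neither the gain nor the rate depends on the size of the domain. This holds for all dispersion parameters if the power $p$ and the dimension $n$ satisfy $p\le 4/n$, in particular for the cubic equation in one and two dimensions. For larger $p$ it holds under a bound on the linear dispersion. For arbitrary $n$ and $p$, we prove convergence of all weak solutions whose mean does not remain small, provided that the imaginary part of the gain is large and its real part exceeds an explicit threshold, which in general cannot be lowered.
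\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
This paper is concerned with the suppression of turbulence in the complex Ginzburg-Landau equation (CGLE), the amplitude equation of an extended medium near an oscillatory instability. Its physical background is surveyed in \cite{AK}. The equation reads
\begin{equation}\label{cgle}
u_t-(\lambda+i\alpha)\Delta u+(\kappa+i\beta)|u|^pu-\gamma u=0,\quad x\in\Omega,\ t>0,
\end{equation}
where $\lambda,\kappa,\gamma,p>0$ and $\alpha,\beta\in\mathbb R$. Throughout, $\Omega$ is either a bounded connected smooth domain in $\mathbb R^n$, with the homogeneous Neumann condition, or a flat $n$-dimensional torus.

Equation \eqref{cgle} has a spatially uniform oscillating solution of amplitude $(\gamma/\kappa)^{1/p}$, the Stokes solution. When $\lambda\kappa+\alpha\beta<0$, it is unstable on large domains (the Benjamin-Feir instability), and one observes space-time chaos. The long-time dynamics is finite dimensional \cite{GH}, but the dimension grows at least in proportion to the volume of a dilated domain.

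Azouani and Titi \cite{AT} used this kind of finite dimensionality to design feedback controls with finitely many parameters. Kalantarova and \"Ozsar{\i} \cite{KO} stabilized the zero solution of the CGLE globally by means of volume elements, Fourier modes or nodal observables. The number of controllers in these results grows with the domain. On $(0,L)$, for instance, the hypotheses of \cite[Theorem 2.1]{KO} require more than $L\sqrt{\gamma/\lambda}$ volume elements. For small data there are also results with localized or boundary controls; see \cite{RZ} and \cite{MOY}.

The introduction of \cite{KO} recalls a different observation from the physics literature: a \emph{global} feedback can be effective by itself. Such a feedback measures only the mean
$$\av{u}=\frac1{|\Omega|}\int_\Omega u\,dx$$
and acts equally at all points, so it is the volume element controller with a single element. Battogtokh and Mikhailov \cite{BM} found that it replaces turbulence by uniform oscillations when it is strong enough and has a suitable phase; see also \cite{BPM,KK}. The effect was realized in a catalytic surface reaction \cite{Kim}, with the phase adjusted by a time delay. These works rest on stability analysis, simulation and experiment. Convergence to uniform states has been proved for reaction-diffusion systems on small domains \cite{CHS}, and there are synchronization theorems for finite networks of oscillators, such as \cite{CH}. We know of no proof that a fixed global feedback removes developed turbulence on arbitrarily large domains.

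We give such a proof for the feedback $\mu\av u$, where $\mu=\mu_1+i\mu_2$ is a complex constant. Our results are the following.
\begin{enumerate}
\item Let $n,p,\alpha,\beta$ be arbitrary. If $\mu_1>p\gamma/2$ and $|\mu_2|$ is large, then every weak solution whose mean does not remain small converges exponentially to a uniform oscillation. The constants depend neither on the domain nor on the dimension (Theorem \ref{thmL2}).
\item Let $p\le4/n$, or more generally assume \eqref{Q}. If $\mu_1\ge K\gamma$ and $|\mu_2|\ge K\mu_1$, then convergence holds for all continuous data outside a closed null set of codimension two. The constant $K$ is independent of the size of $\Omega$, and one value serves all convex domains and all tori of a given dimension. This is the main result (Theorem \ref{thmae}). We also bound the length of the transient, independently of the size of $\Omega$ (Theorem \ref{thmtime}).
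\item If the measured mean is replaced by its target value, then every weak solution converges, provided that $\mu_1>-p\gamma/(p+2)$ and $|\mu_2|$ is large (Theorem \ref{thmsteer}).
\item The threshold $p\gamma/2$ cannot in general be lowered, and a restriction on the phase of $\mu$ is in general necessary (Section \ref{secsharp}).
\end{enumerate}
As in \cite{BM}, the control does not vanish on the limiting oscillation. Remark \ref{remtarget} explains why this, and the presence of exceptional data, must be accepted. We do not treat delays.

The imaginary part of $\mu$ makes the mean rotate quickly relative to the fluctuation $u-\av u$. After averaging over this rotation, the two behave like competing species, and the real part of $\mu$ decides the competition in favor of the mean. The damping of one oscillation by another is classical under the names of asynchronous quenching and vibrational control \cite{Min,BBM,BH}. Quotient Lyapunov functions are familiar from population dynamics \cite{HS}, and invariant cones from the theory of inertial manifolds \cite{MS}. Here the averaging is carried out pointwise in the values of the solution, so that no Poincar\'e or Sobolev inequality is needed. This is why the size of the domain plays no role.

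\begin{rem}[\emph{On the notion of solution}]\label{remsol}
A weak solution is a function in
$$C([0,\infty);L^2)\cap L^2_{loc}([0,\infty);H^1)\cap L^{p+2}_{loc}([0,\infty);L^{p+2})$$
that satisfies the equation when tested against $H^1\cap L^{p+2}$. The Galerkin method gives one for every datum in $L^2$, as in \cite{DGL}, because the feedback is a bounded linear operator. Locally in time, $u_t\in L^2((H^1)^*)+L^{(p+2)/(p+1)}_{x,t}$. Mollification in time therefore justifies the $L^2$ energy identity, as well as the chain rule for $\int\Psi(u)\,dx$ when $\Psi$ is smooth and compactly supported. Sections \ref{secL2} and \ref{secsteer} use neither uniqueness nor further regularity.
\end{rem}

\section{$L^2$-stabilization with one volume element}\label{secL2}
The controlled model is
\begin{equation}\label{model}
u_t-(\lambda+i\alpha)\Delta u+(\kappa+i\beta)|u|^pu-\gamma u=(\mu_1+i\mu_2)\av u,\quad x\in\Omega,\ t>0,
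\end{equation}
with the boundary conditions described above. We assume that $g:=\gamma+\mu_1>0$. Then \eqref{model} has the uniform oscillations
\begin{equation}\label{U}
U_\theta(t)=Re^{i(\omega t+\theta)},\qquad R=(g/\kappa)^{1/p},\quad \omega=\mu_2-\beta R^p,\quad\theta\in\mathbb R.
\end{equation}
We always use the normalized norm $\|u\|=\av{|u|^2}^{1/2}$, and we put
$$c=1+\frac p2,\qquad T_p=-\frac1p\log(1-2^{-p}).$$

\begin{thm}[$L^2$-convergence]\label{thmL2}
Let $\Lambda>p/2$ and $0<\delta<1$. There are $K_0,C>0$ and $\sigma\in(0,\frac12]$, depending only on $p,\alpha/\lambda,\beta/\kappa,\Lambda,\delta$, with the following property. Let $\mu_1\ge\Lambda\gamma$ and $|\mu_2|\ge K_0g$, and let $u$ be a weak solution of \eqref{model} such that
\begin{equation}\label{start}
\|u(t_0)\|\le2R,\qquad|\av{u(t_0)}|\ge\delta R
\end{equation}
for some $t_0\ge0$. Then there is $\theta\in\mathbb R$ such that
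$$\|u(t)-U_\theta(t)\|\le CRe^{-\sigma g(t-t_0)}\quad\text{for }t\ge t_0.$$
The first condition in \eqref{start} holds for every weak solution if $t_0\ge T_p/g$. Hence every weak solution either converges in this way or satisfies $|\av{u(t)}|<\delta R$ for all $t\ge T_p/g$.
\end{thm}

\subsection{Scaling and energy identities}
We measure $u$, $t$ and $x$ in units of $R$, $1/g$ and $\sqrt{\lambda/g}$, respectively. With
$$a=1+\frac{i\alpha}\lambda,\quad b=1+\frac{i\beta}\kappa,\quad s=\frac\gamma g,\quad\nu=\frac{\mu_2}g,\quad F(u)=|u|^pu,$$
equation \eqref{model} becomes
\begin{equation}\label{scaled}
u_t=a\Delta u+su-bF(u)+(1-s+i\nu)\av u,
\end{equation}
and $U_\theta=e^{i((\nu-\im b)t+\theta)}$. Unless stated otherwise, proofs are written in these units. The mean $m=\av u$ and the fluctuation $w=u-m$ satisfy
\begin{align}
m'&=(1+i\nu)m-b\av{F(m+w)},\label{meq}\\
w_t&=a\Delta w+sw-bF(m+w)+b\av{F(m+w)}.\label{weq}
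\end{align}
If $s\le1$, the energy identity and Jensen's inequality give $\frac12\frac d{dt}\|u\|^2\le\|u\|^2-\|u\|^{p+2}$. Thus the ball $\|u\|\le2$ is forward invariant. Moreover $\|u(t)\|^p\le(1-e^{-pt})^{-1}$, so this ball contains $u(t)$ for $t\ge T_p$.

Let $F'(m)$ be the real-linear derivative of $F$. For complex numbers $m\ne0$ and $w$, define
\begin{align*}
\Phi_1(m,w)&=\re\big[b\,(F(m+w)-F(m))\,\bar w\big],\\
\Phi_2(m,w)&=\re\big[b\,(F(m+w)-F(m)-F'(m)w)/m\big].
\end{align*}
Put $E=\|w\|^2$ and $r=|m|$. Since $\av w=0$, we have, as long as $r>0$,
\begin{equation}\label{ids}
\tfrac12E'=-\|\nabla w\|^2+sE-\av{\Phi_1},\qquad(\log r)'=1-r^p-\av{\Phi_2}.
\end{equation}

\subsection{Averaging over the phase of the mean}
For a function $\Phi(m,w)$, write $\Phi^\sharp(m,w)=\frac1{2\pi}\int_0^{2\pi}\Phi(e^{i\phi}m,w)\,d\phi$. For $r,\rho\ge0$, let
$$M(r,\rho)=\frac1{2\pi}\int_0^{2\pi}|\rho+re^{i\phi}|^pd\phi,\qquad A(r,\rho)=\frac c\pi\int_{|\zeta|<1}|\rho+r\zeta|^pd\zeta,$$
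where $d\zeta$ is the area element. The next lemma shows in particular that $\beta$ disappears from the averages.

\begin{lem}\label{lemmeans}
The function $M$ is symmetric and nondecreasing in each variable, and
\begin{equation}\label{MA}
\max(r,\rho)^p\le M(r,\rho)\le A(r,\rho)\le cM(r,\rho),\qquad A(r,\rho)\ge c\rho^p.
\end{equation}
If $r=|m|>0$ and $\rho=|w|$, then
\begin{equation}\label{sharp}
\Phi_1^\sharp=\rho^2A(\rho,r),\qquad\Phi_2^\sharp=A(r,\rho)-r^p.
\end{equation}
\end{lem}
\begin{proof}
By continuity we may assume $r,\rho>0$. The symmetry of $M$ is clear. Since $|\zeta|^p$ is subharmonic, its circular means increase with the radius, and its mean over a disc lies between its value at the center and its mean over the boundary. This gives the monotonicity and all of \eqref{MA} except $M\le A$.

Let $M_1=\frac1{2\pi}\int_0^{2\pi}|\rho+re^{i\phi}|^p\cos\phi\,d\phi$. This quantity is symmetric in $r,\rho$. It is nonnegative because $|\rho+re^{i\phi}|$ increases with $\cos\phi$. As a planar vector field, $F(\zeta)$ has divergence $(p+2)|\zeta|^p$. The divergence theorem on the disc of center $\rho$ and radius $r$ yields
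$$A(r,\rho)=\frac1{2\pi}\int_0^{2\pi}\frac{F(\rho+re^{i\phi})}{re^{i\phi}}\,d\phi=M+\frac\rho rM_1\ge M,$$
the integral being real by the symmetry $\phi\mapsto-\phi$. Also,
$$\frac1{2\pi}\int_0^{2\pi}F(\rho+re^{i\phi})\rho\,d\phi=\rho^2M+r\rho M_1=\rho^2A(\rho,r).$$
Both $\Phi_j$ are invariant under simultaneous rotation of $m$ and $w$, so we may take $w=\rho$. The terms $F(m)\bar w$ and $F'(m)w/m=r^p(cw/m+\frac p2\bar w/\bar m)$ have zero average, and $\re b=1$. This proves \eqref{sharp}.
\end{proof}

We state the averaging lemma for a pair $(m(t),w(x,t))$, with $m$ absolutely continuous and $w$ in the class of Remark \ref{remsol}, that satisfies on some time interval
\begin{equation}\label{pair}
\begin{gathered}
\delta_1\le|m|\le2,\qquad m'=i\nu m+h,\qquad w_t=a\Delta w+H,\\
|h|\le C_0\big(1+\av{|w|^{p+1}}\big),\quad|H|\le C_0\big(|w|+|w|^{p+1}+\av{|w|+|w|^{p+1}}\big).
\end{gathered}
\end{equation}
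When $\delta_1\le|m|\le2$ and $s\le c$, the system \eqref{meq}-\eqref{weq} has this form with $C_0=C_0(p,b)$, since $|F(m+w)-F(m)|\le(p+1)(2+|w|)^p|w|$. With $E=\|w\|^2$ and $r=|m|$ as before, set
$$D=\av{|\nabla w|^2+|w|^2+|w|^{p+2}},\qquad J=\|\nabla w\|^2+\av{|w|^2A(|w|,r)}.$$
By \eqref{MA}, $D\le E+J$.

\begin{lem}\label{lemav}
Given $\varepsilon,\delta_1\in(0,1)$, there is $\nu_0=\nu_0(\varepsilon,\delta_1,C_0,p,a,b)$ such that, if \eqref{pair} holds and $|\nu|\ge\nu_0$, there are absolutely continuous functions $\Theta_1(t),\Theta_2(t)$ with
$$|\Theta_j|\le\varepsilon E,\qquad\big|\Theta_j'-\av{\Phi_j-\Phi_j^\sharp}\big|\le\varepsilon D.$$
\end{lem}
\begin{proof}
Fix $j$ and consider $\Phi_j-\Phi_j^\sharp$ on $\{\delta_1\le|m|\le2\}\times\mathbb C$. It is continuous, it is smooth for $|w|<\delta_1$, and it vanishes to second order at $w=0$. For $|w|\ge1$ we have $\Phi_1=|w|^{p+2}+O(|w|^{p+1})$ and $\Phi_2=O(|w|^{p+1})$. Hence $\Phi_j-\Phi_j^\sharp=O(|w|^{p+1})$ there.

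We cut this function off for large $|w|$, approximate it uniformly by a smooth function without changing it near $w=0$, and subtract the average of the result. In this way we obtain a smooth function $G$, compactly supported in $w$ and vanishing to second order at $w=0$, such that
$$G^\sharp=0,\qquad|\Phi_j-\Phi_j^\sharp-G|\le\tfrac\varepsilon2|w|^{p+2}.$$
Define
$$\Psi(m,w)=\frac1{2\pi}\int_0^{2\pi}\phi\,G(e^{i\phi}m,w)\,d\phi.$$
Integration by parts in $\phi$ gives $\Psi_m[im]=G$, where subscripts denote real derivatives. Furthermore,
$$|\Psi|+|\Psi_m|\le C\min(|w|^2,|w|),\qquad|\Psi_w|\le C|w|,\qquad|\Psi_{ww}|\le C,$$
with $C=C(\varepsilon,\delta_1,p,b)$. By the chain rule and \eqref{pair},
$$\frac d{dt}\av\Psi=\nu\av G+\av{\Psi_m[h]}-\sum_{k=1}^n\av{\Psi_{ww}[\partial_kw,a\partial_kw]}+\av{\Psi_w[H]}.$$
H\"older's inequality gives $\av{|w|}^2\le E$ and $\av{|w|}\av{|w|^{p+1}}\le\av{|w|^{p+2}}$. Therefore the last three terms are bounded by $C'D$, where $C'$ depends only on $C,C_0,a$. It remains to take $\Theta_j=\av\Psi/\nu$ and $\nu_0=2\max(C,C')/\varepsilon$.
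\end{proof}

\subsection{Proof of $L^2$-convergence}
We may assume $t_0=0$. Then $r\le2$ and $E\le4$ for all $t\ge0$. We have $s\le s_0:=(1+\Lambda)^{-1}<1/c$. Set
$$\vartheta=\tfrac12(s_0+1/c),\qquad\sigma_0=\tfrac12\min(\vartheta-s_0,1-c\vartheta),\qquad\varepsilon=\sigma_0/13.$$
Let $\delta_1\in(0,\delta)$ be a number to be chosen below, let $K_0$ be the corresponding $\nu_0$ of Lemma \ref{lemav}, and let $[0,T)$ be the largest interval on which $r>\delta_1$. On this interval define
$$\tilde E=E+2\Theta_1,\qquad\ell=\log r+\Theta_2.$$
Then $|\tilde E-E|\le2\varepsilon E$ and $|\ell-\log r|\le1$. From \eqref{ids} and the two lemmas we obtain
\begin{align}
\tfrac12\tilde E'&\le sE-J+\varepsilon(E+J),\label{Et}\\
\ell'&\ge1-c\av{M(r,|w|)}-\varepsilon(E+J).\label{lt}
\end{align}

\emph{Step 1: decay of the fluctuation.} Both $\rho^2$ and $M(r,\rho)$ are nondecreasing in $\rho$. By \eqref{MA} and Chebyshev's integral inequality,
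$$J\ge\av{|w|^2M(r,|w|)}\ge E\av{M(r,|w|)}.$$
Thus the damping that the fluctuation exerts on the mean is controlled by the damping of the fluctuation itself. Multiplying \eqref{lt} by $\tilde E$ and using $E\le4$, we get
$$\tilde E\ell'\ge(1-2\varepsilon)E-(1+2\varepsilon)\big(cJ+4\varepsilon(E+J)\big).$$
Together with \eqref{Et}, this gives
$$\tfrac12\tilde E'-\vartheta\tilde E\ell'\le-(\vartheta-s)E-(1-c\vartheta)J+13\varepsilon(E+J)\le-\sigma_0(E+J).$$
Consequently $\mathcal L=\tilde Ee^{-2\vartheta\ell}$ satisfies
$$\mathcal L'\le-2\sigma_0e^{-2\vartheta\ell}(E+J)\le-\sigma_0\mathcal L.$$
Since $e^{-2\vartheta\ell}\ge(2e)^{-2}$ and $\mathcal L(0)\le8(e/\delta)^2$, we conclude that
\begin{equation}\label{decay}
E(t)+\int_t^T(E+J)\,d\tau\le C_*e^{-\sigma_0t},\quad0\le t<T,
\end{equation}
where $C_*$ depends only on $\sigma_0$ and $\delta$. In particular, it does not depend on $\delta_1$.

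\emph{Step 2: the mean stays away from zero.} Choose $r_*\in(0,\delta]$ with $c(2r_*)^p\le1$. If $r\le r_*$, then
$$cM(r,\rho)\le c(r_*+\rho)^p\le1+c2^pr_*^{-2}\rho^{p+2}.$$
Hence \eqref{lt} gives $\ell'\ge-C_{**}(E+J)$ at such times, with $C_{**}=c2^pr_*^{-2}+1$. We integrate from the last time at which $r=r_*$ and use \eqref{decay}. This shows that
$$r(t)\ge r_*\exp(-2-C_*C_{**})\quad\text{on }[0,T).$$
We choose $\delta_1$ to be half of the right-hand side. Then $T=\infty$.

\emph{Step 3: convergence of the mean.} For $\delta_1\le r\le2$ we have
$$|F(m+w)-F(m)-F'(m)w|\le C(|w|^2+|w|^{p+2}),$$
so $|\av{F(u)}-F(m)|\le CD$. Writing $m=re^{i\varphi}$ in \eqref{meq}, we find
$$(r^{-p}-1)'=-p(r^{-p}-1)+O(D),\qquad\varphi'=\nu-r^p\im b+O(D).$$
Let $\sigma=\frac12\min(\sigma_0,p,1)$. By \eqref{decay}, $\int_0^\infty e^{\sigma t}D\,dt\le C$. The first equation now gives $|r-1|\le Ce^{-\sigma t}$. The second gives $|\varphi(t)-(\nu-\im b)t-\theta|\le Ce^{-\sigma t}$ for some $\theta$. Since also $\|w\|\le Ce^{-\sigma t}$, Theorem \ref{thmL2} is proved.\qed

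\section{Stabilization of almost every solution}\label{secae}
A turbulent state on a large domain can be expected to have a very small mean, and Theorem \ref{thmL2} says nothing as long as the mean stays small. In this section we show that it almost never does.

We work in $X=C(\overline\Omega;\mathbb C)$, regarded as a real Banach space, and assume that
\begin{equation}\label{Q}
\text{there is }q\ge2\text{ with }q>\frac{np}2\text{ and }|\alpha|(q-2)<2\lambda\sqrt{q-1}.
\end{equation}
This is a classical condition for global regularity \cite{DGL,Mie}. It holds for all $\alpha$ if $p\le4/n$, and for $|\alpha|<2\sqrt2\lambda$ if $p=2$ and $n=3$. It places no restriction on $\beta$.

The geometry enters through one constant. Let $V(x,r)=|\{y\in\Omega:|y-x|<r\}|$, and let $k_t$ be the Neumann heat kernel. Fix $B\ge1$ such that
\begin{equation}\label{geom}
V(x,\rho r)\le B\rho^nV(x,r),\qquad k_t(x,y)\le\frac B{V(x,\sqrt t)}e^{-|x-y|^2/(Bt)}
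\end{equation}
for all $x,y\in\Omega$, $r,t>0$ and $\rho\ge1$. Such a $B$ exists for every bounded smooth domain \cite[Theorem 3.2.9]{Dav}, and \emph{the same $B$ works for all dilates of $\Omega$}. For convex domains it can be chosen to depend only on $n$ \cite{LY}. On a torus we lift functions to $\mathbb R^n$ and use \eqref{geom} for $\mathbb R^n$, so that again $B=B(n)$.

By a Lipschitz graph of codimension two we mean a set $\Gamma\subset X$ with the following property. There is a splitting $X=\Pi\oplus X'$ into closed subspaces, with $\dim\Pi=2$, such that the components $h\in\Pi$, $h'\in X'$ of the difference of any two points of $\Gamma$ satisfy $\|h\|_\infty\le C\|h'\|_\infty$ with a fixed $C$.

\begin{thm}[Almost global stabilization]\label{thmae}
Assume \eqref{Q}. There are $K,\sigma>0$, depending only on $n,p,\alpha/\lambda,\beta/\kappa,B$, such that the following holds whenever
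\begin{equation}\label{gain}
\mu_1\ge K\gamma,\qquad|\mu_2|\ge K\mu_1.
\end{equation}
Problem \eqref{model} has a unique solution in $C([0,\infty);X)$ for each $u_0\in X$. There is a closed nowhere dense set $\mathcal E\subset X$ such that, for every $u_0\notin\mathcal E$ and some $\theta=\theta(u_0)$,
$$\|u(t)-U_\theta(t)\|_\infty=O(e^{-\sigma gt})\quad\text{as }t\to\infty.$$
The set $\mathcal E$ is contained in a countable union of Lipschitz graphs of codimension two, and it has measure zero for every nondegenerate Gaussian measure on $X$.
\end{thm}

In terms of $\mu=|\mu|e^{i\chi}$, condition \eqref{gain} holds for all large $|\mu|$ when $\arctan K\le|\chi|<\pi/2$. The next theorem shows that the transient does not become longer as the domain grows.

\begin{thm}[Length of the transient]\label{thmtime}
Under the assumptions of Theorem \ref{thmae}, there are $\delta,C>0$, depending only on $n,p,\alpha/\lambda,\beta/\kappa,B$, with the following property. For each $w_0\in X$ with $\av{w_0}=0$ and $\|w_0\|_\infty\le\delta R$ there is $m_*\in\mathbb C$ such that, if $|m_0|\le R$ and $m_0\ne m_*$, the solution with datum $m_0+w_0$ satisfies, for some $\theta$,
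$$\|u(t)-U_\theta(t)\|\le\frac{CR^2}{|m_0-m_*|}\,e^{-\sigma gt}\quad\text{for }t\ge0.$$
The mean and the fluctuation of every solution in $X$ of the uncontrolled equation \eqref{cgle} obey the bounds imposed on $|m_0|$ and $\|w_0\|_\infty$ at all sufficiently large times.
\end{thm}

\subsection{A pointwise bound and a cone condition}
The gain does not appear in \eqref{weq}. This allows us to bound the fluctuation independently of $\nu$. We use weighted $L^q$ estimates, as in \cite{Mie}.

\begin{lem}\label{lemsup}
Assume \eqref{Q}. There is $C_1=C_1(n,p,a,b,B)\ge1$ with the following property. Let $\eta>0$ and $0\le s\le\eta^p$. Let $m$ be continuous with $|m|\le\eta$ on $[0,T)$, and let $w\in C([0,T);X)$ solve \eqref{weq} with $\av w=0$.
\begin{enumerate}
\item[(a)] If $\|w(0)\|_\infty\le\eta$, then $\|w(t)\|_\infty\le C_1\eta$ on $[0,T)$.
\item[(b)] If $T=\infty$, then $\limsup_{t\to\infty}\|w(t)\|_\infty\le C_1\eta$.
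\end{enumerate}
\end{lem}
\begin{proof}
The substitution $w=\eta W(\eta^{p/2}x,\eta^pt)$ does not change $B$, so we may take $\eta=1$. Then
\begin{equation}\label{coerc}
\re\big[bF(m+w)\bar w\big]\ge|w|^{p+2}-C(1+|w|^p)|w|.
\end{equation}
Put $f=\av{|w|^{p+1}}$. The energy identity and Young's inequality give
\begin{equation}\label{Ef}
E'+E+f\le C.
\end{equation}

Fix $x_0$. Let $\psi$ be the multiple of $e^{-|x-x_0|}$ with integral one over $\Omega$ (over $\mathbb R^n$ in the periodic case), and let $Y=\int\psi|w|^q$. Where $w\ne0$, write $\bar w\nabla w/|w|=\xi_1+i\xi_2$ with real vectors $\xi_1,\xi_2$. Then
$$\re\big[a\nabla w\cdot\nabla(|w|^{q-2}\bar w)\big]=|w|^{q-2}\big((q-1)|\xi_1|^2+|\xi_2|^2-(q-2)(\im a)\,\xi_1\cdot\xi_2\big).$$
This quadratic form is positive definite by \eqref{Q}. We multiply \eqref{weq} by $\psi|w|^{q-2}\bar w$, integrate, and take the real part. Since $|\nabla\psi|\le\psi$, the gradient terms contribute at most $CY$. The last term of \eqref{weq} contributes at most $C(1+f)Y^{1-1/q}$. By \eqref{coerc} and Young's inequality,
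$$\tfrac1qY'\le C-Y+C(1+f)Y^{1-1/q}.$$
Thus $y=(1+Y)^{1/q}$ satisfies $y'+y\le C_2(1+f)$. Adding $C_2$ times \eqref{Ef}, we get $(y+C_2E)'+(y+C_2E)\le C$. Hence $Z=\sup_{x_0}Y^{1/q}$ satisfies
\begin{equation}\label{Z}
Z(t)\le C+Ce^{-t}\|w(0)\|_\infty^2.
\end{equation}

Under \eqref{geom}, the Gaussian bound extends to complex times \cite[Proposition 4.1]{CCO}: the kernel of $e^{ta\Delta}$ is bounded in modulus by $CV(x,\sqrt t)^{-1}e^{-|x-y|^2/(Ct)}$, with $C=C(n,a,B)$. By the volume bound in \eqref{geom} and H\"older's inequality, $e^{ta\Delta}$ is uniformly bounded on $L^\infty$ and
$$\|e^{\tau a\Delta}w(t)\|_\infty\le C\tau^{-n/(2q)}Z(t)\quad\text{for }0<\tau\le1.$$
Let $P(t)=\|w(t)\|_\infty$. For $0<\tau\le\min(1,t)$, Duhamel's formula gives
\begin{equation}\label{duh}
P(t)\le C\tau^{-n/(2q)}Z(t-\tau)+C\tau\Big(1+\sup_{[t-\tau,t]}P\Big)^{p+1}.
\end{equation}

Suppose that $Z\le Z_0$ on an interval $[t_1,t_2]$ of length at most one. Let $t_*$ maximize $(t-t_1)P(t)^p$ on this interval, and put $P_*=P(t_*)$. If the maximum exceeds one, then $P_*\ge1$. For $\epsilon\le\frac12$ and $\tau=\epsilon P_*^{-p}$ we then have $\tau\le(t_*-t_1)/2$, so $P\le2^{1/p}P_*$ on $[t_*-\tau,t_*]$. By \eqref{duh},
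$$P_*\le C\epsilon^{-n/(2q)}Z_0P_*^{np/(2q)}+C\epsilon P_*.$$
We fix $\epsilon$ small and use $np<2q$ to bound $P_*$ in terms of $Z_0$. In all cases, therefore,
$$(t_2-t_1)P(t_2)^p\le C(Z_0).$$
Together with \eqref{Z}, this proves (b). In case (a), Duhamel's formula started at $t=0$ bounds $P$ on an initial interval of fixed length, and the last inequality bounds it afterwards.
\end{proof}

Equation \eqref{scaled} is locally well posed in $X$. For $s\le1$ the mean is bounded by $\max(1,\|u_0\|)$. Lemma \ref{lemsup}(a), with $\eta$ large, shows that every solution is global and bounded. We denote the solution maps by $S_t$. They are of class $C^1$ on $X$, because $F$ is of class $C^1$.

We now fix the constants. Choose $\delta\in(0,\frac12]$ so small that
\begin{equation}\label{delta}
|b|(p+1)\delta_0^p\le\tfrac14,\qquad\text{where }\delta_0=(C_1+2)\delta.
\end{equation}
Let $K_0$ and $\sigma$ be given by Theorem \ref{thmL2} for this $\delta$ and $\Lambda=p$. Choose $K\ge p$ so large that \eqref{gain} implies
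\begin{equation}\label{smalls}
s\le\min\big\{\tfrac14,(\delta/(3C_1))^p\big\},\qquad|\nu|\ge K_0.
\end{equation}

\begin{lem}\label{lemcone}
Let $Q(z)=|\av z|^2-\|z-\av z\|^2$. If two solutions $u_1,u_2$ of \eqref{scaled} are bounded in modulus by $\delta_0$ on $\Omega\times[0,t]$, then $z=u_1-u_2$ satisfies $Q(z(t))\ge e^tQ(z(0))$.
\end{lem}
\begin{proof}
Write $z_0=\av z$, $z_1=z-z_0$ and $G=b(F(u_1)-F(u_2))$. By \eqref{delta}, $\|G\|\le\frac14\|z\|$. Also $\|z_0-z_1\|^2=\|z\|^2=|z_0|^2+\|z_1\|^2$. From \eqref{meq}, \eqref{weq} and $s\le\frac14$,
\begin{align*}
\frac12\frac d{dt}Q(z)&=|z_0|^2+\|\nabla z\|^2-s\|z_1\|^2-\re\av{G\,\overline{(z_0-z_1)}}\\
&\ge\tfrac34|z_0|^2-\tfrac12\|z_1\|^2\ge\tfrac12Q(z).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of almost global stabilization}
Define the closed sets
\begin{align*}
\mathcal E&=\{u_0\in X:|\av{S_tu_0}|\le\delta\text{ for all }t\ge T_p\},\\
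\Sigma&=\{u_0\in X:\|S_tu_0\|_\infty\le\delta_0\text{ for all }t\ge0\}.
\end{align*}
If $u_0\notin\mathcal E$, then Theorem \ref{thmL2} applies. The difference $z=u-U_\theta$ solves a linear parabolic equation with a bounded potential and the bounded mean term. Hence $\|z(t+1)\|_\infty\le C\|z(t)\|$ with $C$ independent of $t$, and the convergence is uniform with the same rate.

It remains to show that $\mathcal E$ is small. By Lemma \ref{lemsup}(b) with $\eta=\delta$,
$$\mathcal E\subset\bigcup_{j=1}^\infty S_j^{-1}(\Sigma).$$
For two solutions starting in $\Sigma$, the quantity $Q(z(t))$ is bounded, so Lemma \ref{lemcone} forces $Q(z(0))\le0$. That is,
\begin{equation}\label{graph}
|\av z|\le\|z-\av z\|\quad\text{for all }z\in\Sigma-\Sigma.
\end{equation}

Fix $j\ge1$ and $u_0\in X$, and let $\mathcal T$ be the derivative of $S_j$ at $u_0$. It is the solution operator of an equation $y_t=a\Delta y+\mathcal B(t)y$, where the operators $\mathcal B(t)$ are real-linear and uniformly bounded on $L^2$. We claim that $\mathcal TX$ is dense in $L^2$. By duality, it suffices to show that a nonzero solution of the time-reversed adjoint equation cannot vanish at a later time. We recall the standard argument \cite{Gh}. Such a solution satisfies $\|y_t-\bar a\Delta y\|\le C\|y\|$. While $y\ne0$, let $d=\|\nabla y\|^2/\|y\|^2$ and $\xi=-\Delta y-dy$. Since $\av{y\bar\xi}=0$,
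$$\tfrac12d'=\frac{\re\av{y_t\bar\xi}}{\|y\|^2}\le\frac{-\|\xi\|^2+C\|y\|\|\xi\|}{\|y\|^2}\le\frac{C^2}4,\qquad(\log\|y\|)'\ge-d-C.$$
So $y$ does not vanish, and the claim follows.

Choose $h_1,h_2\in X$ such that $\mathcal Th_1$ and $\mathcal Th_2$ are close in $L^2$ to the constants $1$ and $i$. Their real span $\Pi$ is a plane, and for some $c_1>0$,
$$|\av{\mathcal Th}|-\|\mathcal Th-\av{\mathcal Th}\|\ge c_1\|h\|_\infty\quad\text{for all }h\in\Pi.$$
Let $X'$ be a closed complement of $\Pi$. Let $\Gamma$ be the intersection of $S_j^{-1}(\Sigma)$ with a small closed ball centered at $u_0$. For $u_1,u_2\in\Gamma$, write $u_1-u_2=h+h'$ with $h\in\Pi$ and $h'\in X'$. Since $S_j$ is of class $C^1$,
$$\|S_ju_1-S_ju_2-\mathcal Th\|\le\tfrac14c_1\|h\|_\infty+C\|h'\|_\infty$$
if the ball is small enough. Applying \eqref{graph} to $S_ju_1-S_ju_2$, we get $\frac12c_1\|h\|_\infty\le2C\|h'\|_\infty$. Thus $\Gamma$ is a closed Lipschitz graph of codimension two. As $X$ is separable, countably many such sets cover $\mathcal E$.

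For each $\Gamma$ there is a nonempty open set of vectors $e\in X$ such that the translates $\Gamma+te$, $t\in\mathbb R$, are pairwise disjoint. In particular, $\Gamma$ has empty interior, and $\mathcal E$ is nowhere dense by Baire's theorem. Given a nondegenerate Gaussian measure, we can choose $e$ in its Cameron-Martin space, which is dense in $X$. If $\Gamma$ had positive measure, so would each of these uncountably many disjoint translates. This is impossible, so $\mathcal E$ has measure zero.\qed

\subsection{Proof of the bound on the transient}
Fix $w_0$. For $t\ge0$, let
$$I_t=\{m_0\in\mathbb C:|\av{S_\tau(m_0+w_0)}|\le\delta\text{ for }0\le\tau\le t\}.$$
These sets are compact and decrease with $t$, and $I_0$ is the closed disc of radius $\delta$. Let $m_*$ be a point common to all the nonempty $I_t$. Suppose that $m_0\in I_t$. By Lemma \ref{lemsup}(a), the solutions with data $m_0+w_0$ and $m_*+w_0$ are bounded by $\delta_0$ up to time $t$. Lemma \ref{lemcone} gives
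$$e^t|m_0-m_*|^2\le4\delta^2\le1.$$
Hence, for $|m_0|\le1$ and $m_0\ne m_*$, there is a time $t_0\ge0$ with
$$|\av{u(t_0)}|\ge\delta,\qquad e^{t_0/2}\le\frac2{|m_0-m_*|}.$$
Since $\|u(0)\|\le2$, we have $\|u(t)\|\le2$ for all $t$. Theorem \ref{thmL2} gives $\|u(t)-U_\theta(t)\|\le Ce^{-\sigma(t-t_0)}$ for $t\ge t_0$, and the same inequality holds for $t\le t_0$ if $C\ge3$. The asserted estimate follows because $\sigma\le\frac12$.

Finally, in the same units, the fluctuation of a solution of \eqref{cgle} also solves \eqref{weq}, and the energy identity gives $\limsup\|u\|\le s^{1/p}$. Lemma \ref{lemsup}(b) with $\eta=2s^{1/p}$ and \eqref{smalls} show that $\|w\|_\infty\le\delta$ and $|m|\le1$ for large $t$.\qed

\section{Steering solutions to a uniform oscillation}\label{secsteer}
The exceptional set disappears if one prescribes the phase of the limit. Fix $v=U_\theta$ as in \eqref{U}, and drive the equation by the mean of $v$ instead of the mean of $u$:
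\begin{equation}\label{forced}
u_t-(\lambda+i\alpha)\Delta u+(\kappa+i\beta)|u|^pu-\gamma u=(\mu_1+i\mu_2)v(t).
\end{equation}
This is an open-loop control, and $v$ is a solution of \eqref{forced}. For $\mu_1=0$, the target has the amplitude of the Stokes solution. In this section $n,p,\alpha,\beta$ are again arbitrary.

\begin{thm}[Steering]\label{thmsteer}
Let $\Lambda>-p/(p+2)$. There are $K_1,\sigma_1>0$, depending only on $p,\alpha/\lambda,\beta/\kappa,\Lambda$, such that, if $\mu_1\ge\Lambda\gamma$ and $|\mu_2|\ge K_1g$, every weak solution of \eqref{forced} satisfies
$$\|u(t)-v(t)\|\le2e^{-\sigma_1gt}\|u(0)-v(0)\|\quad\text{for }t\ge0.$$
\end{thm}
\begin{proof}
Now $s\le s_1:=(1+\Lambda)^{-1}<c$. The difference $z=u-v$ solves
$$z_t=a\Delta z+sz-b\big(F(v+z)-F(v)\big),$$
where $|v|=1$ and $v'=i\nu v-i(\im b)v$. Thus the pair $(v,z)$ satisfies \eqref{pair}, and $E=\|z\|^2$ satisfies the first identity in \eqref{ids}. For $|\nu|$ large, Lemma \ref{lemav} gives \eqref{Et} with $\tilde E=E+2\Theta_1$. The last inequality in \eqref{MA} gives $J\ge cE$. If $\varepsilon\le\frac14$ is small enough, then $\frac12E\le\tilde E\le2E$ and
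$$\tfrac12\tilde E'\le\big(s_1+\varepsilon-(1-\varepsilon)c\big)E\le-\tfrac12(c-s_1)E\le-\tfrac14(c-s_1)\tilde E.$$
The theorem follows with $\sigma_1=(c-s_1)/4$.
\end{proof}

The bound on $\Lambda$ cannot be lowered. On constant perturbations, the linearization at $v$ has trace $2(s-c)$, which is positive when $-\gamma<\mu_1<-p\gamma/(p+2)$.

\section{Necessity of the conditions on the gain}\label{secsharp}
We first show that Theorem \ref{thmL2} is false for $\Lambda<p/2$.

\begin{prop}\label{propwave}
Let $\alpha=\beta=0$ and $0\le\mu_1<p\gamma/2$. Let $\Omega=\mathbb R/L\mathbb Z$ with $L$ large, and put $k=2\pi/L$ and $\kappa\rho^p=\gamma-\lambda k^2$. There is an $H^1$-neighborhood of $\rho e^{ikx}$, independent of $\mu_2$, such that for all large $|\mu_2|$ every solution of \eqref{model} starting in it converges to a plane wave $\rho e^{i(kx+\theta)}$.
\end{prop}
\begin{proof}
We use the original units. The plane wave has mean zero and is an equilibrium. Write $u=e^{ikx}(\rho+y)$ with $y=\sum_jy_je^{ijkx}$, and let $P=\frac p2\kappa\rho^p$. The linearized equation is
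$$y_t=\mathcal Ay:=\lambda(y_{xx}+2iky_x)-P(y+\bar y)+\mu y_{-1}e^{-ikx}.$$
It gives $y_0'=-2P\re y_0$. For $j\ge1$, it acts on $(y_{-j},\bar y_j)$ through the matrix
$$\begin{pmatrix}-\lambda k^2(j^2-2j)-P+\mu\delta_{j1}&-P\\-P&-\lambda k^2(j^2+2j)-P\end{pmatrix},$$
where $\delta_{j1}$ is the Kronecker symbol. For $j\ge2$ these matrices are symmetric and negative definite, uniformly in $j$. Since $P\to p\gamma/2$ as $L\to\infty$, we can fix $L$ with $\lambda k^2+\mu_1<P$. Then both diagonal entries for $j=1$ have negative real part. As $|\mu_2|\to\infty$, this matrix is diagonalized by a matrix tending to the identity, and its eigenvalues differ from the diagonal entries by $O(1/|\mu_2|)$. Hence $e^{t\mathcal A}$ decays exponentially on $\{y\in H^1:\im y_0=0\}$, uniformly for large $|\mu_2|$.

Near the circle of plane waves, write $u=e^{i(kx+\theta(t))}(\rho+y)$ with $\im y_0=0$. Then $\theta'=O(\|y\|_{H^1}^2)$ and $y_t=\mathcal Ay+O(\|y\|_{H^1}^2)$ in $H^1$, with remainders that do not involve $\mu$. Duhamel's formula gives exponential decay of $y$, and convergence of $\theta$, for data in a neighborhood independent of $\mu_2$.
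\end{proof}

For small $\delta$, the neighborhood contains $\rho e^{ikx}+\delta R$, which satisfies \eqref{start}. Since the neighborhood is open, the conclusion of Theorem \ref{thmae} fails here as well. We do not know whether that conclusion holds for every $\mu_1>p\gamma/2$ when $|\mu_2|$ is large.

Next we show that a large gain is not enough if its phase is wrong. This happens as soon as the nonlinearity fails to be monotone, that is, when the property behind the steering theorems of \cite{KO} is lost.

\begin{prop}
Suppose that $p|\beta|>2\kappa\sqrt{p+1}$. Let $\mu_1>0$ be arbitrary and let $\mu_2=-p\beta g/(2\kappa)$. Then $U_\theta$ is a linearly unstable solution of \eqref{model} on all sufficiently large dilates of $\Omega$.
\end{prop}
\begin{proof}
In the scaled variables, $U_\theta$ has frequency $\nu-\im b=-c\im b$. Let $e_1$ be a real eigenfunction of $-\Delta$ for the first positive eigenvalue $\lambda_1$. It has mean zero. Linearizing \eqref{scaled} with $u=U_\theta(1+\zeta(t)e_1)$, we get
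$$\zeta'=(s-c-a\lambda_1)\zeta-\tfrac p2b\bar\zeta.$$
As the domain is dilated, $\lambda_1\to0$, and the eigenvalues of this planar system tend to $s-c\pm\frac p2|b|$. The hypothesis says precisely that $\frac p2|b|>c$.
\end{proof}

\begin{rem}\label{remtarget}
Divide $(0,L)$ into $N$ equal cells. Data that are even about the endpoints of the cells and odd about their midpoints keep this symmetry under \eqref{cgle}, so all $N$ averages vanish for all time. This class contains $\cos(\pi Nx/L)$, which is an unstable mode of the zero solution if $N<\frac L\pi\sqrt{\gamma/\lambda}$. Hence no feedback that vanishes when these averages vanish can stabilize zero with so few elements, and the count in \cite{KO} has the right order for that target. For $N=1$, the same data show that $\mathcal E$ contains nontrivial uncontrolled solutions. Similarly, a spatially uniform control does not act on the modes of mean zero in the linearization at the Stokes solution, so it cannot remove their Benjamin-Feir instability. With one volume element, one therefore has to allow a modified oscillation and some exceptional data. Under \eqref{Q}, Theorem \ref{thmae} shows that this is enough.
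\end{rem}

\end{document}
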